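# Identifying excess recurrent events from fluctuations in population rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of hospitalisations due to a disease can be estimated by subtracting population rates from the rates observed in a cohort. This yields only a mean, and it is biased unless the patients are comparable to the population. We determine when comparability can be dispensed with, and at what cost. Each patient's background rate may differ from the population rate by an unknown factor. This factor and the excess rate are assumed to have bounded variation, but may depend on unobserved characteristics and on the hidden causes of earlier events. If the population rate has unbounded variation on every interval, the joint law of the events and their causes is identified. Otherwise not even the mean excess is. We construct non-parametric estimators and prove lower bounds, which match for rate tables of homogeneous roughness. The minimax error for the $k$th factorial moment of the excess count is the $k$-fold iterate of an explicit modulus of the table, evaluated at $n^{-1/2}$. Sufficiently fine tables with non-vanishing fluctuations give the whole distribution at rate $n^{-1/2}$, while roughness of Hölder exponent $\alpha$ gives the rates $n^{-(1-\alpha)^k/2}$.

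## 1 Introduction

Registries record when patients are admitted to hospital, but rarely say reliably whether a given disease was the reason. Planning of care requires the number of disease-related admissions, and also their distribution over patients. One extra admission for everyone is a different problem from ten extra admissions for one patient in ten.

Hedberg et al. (2026) estimate the mean number of excess events by subtracting tabulated population rates inside the estimator of Ghosh & Lin (2000). They point out that tables stratified by age, sex and year may describe the patients poorly, and that matched controls may then be needed. Controls, however, can only be matched on recorded characteristics.

The same difficulty is well known in relative survival. Cheuvart & Ryan (1991) multiply the population hazard by an unknown constant, and Rubio et al. (2021) by a gamma frailty, in both cases within a regression model for the excess hazard. Laverny et al. (2025) allow dependence between causes of death, but need a correct table and a known copula. Recurrent events bring a further obstacle, since the unobserved cause of one event may change the rates of all later events.

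We show that the short-term fluctuations of a table can replace knowledge of its level, and even reveal the joint law of the causes. The main result is that each additional cause to be recovered costs exactly one more application of a fixed modulus of the table. We know of no earlier identification theorem or minimax rate for this problem.

Two ingredients have precedents in other fields. Signed weights that separate signal from background are standard in particle physics (Pivk & Le Diberder, 2005; Dembinski et al., 2022), where moments of unlabelled counts are also recovered (Rustamov & Gorenstein, 2012). There each event carries a separate discriminating measurement, whereas we only have its time. The separation of a rough regressor from a smooth confounder is studied in spatial statistics (Paciorek, 2010; Datta & Stein, 2025), where Huang (2026) obtains a minimax rate with a floor set by the resolution. Friz & Shekhar (2013) prove a related uniqueness theorem for rough paths. Our results for the mean are analogues of these linear results. The iteration of the modulus, and the construction showing that it is necessary, arise from recurrence.

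Section 2 contains the model, the estimator and three theorems, on identification, upper bounds and lower bounds. Section 3 evaluates the bounds for two classes of tables, and section 4 discusses interpretation and limitations. The theorems are proved in the appendix.

## 2 The non-parametric estimator

Consider $n$ independent and identically distributed individuals followed over $[0,1]$. The index $i$ is omitted when possible. An individual has recorded characteristics $X$, such as age, sex and date of diagnosis, and arbitrary unobserved characteristics $Z$. We take $X$ to be discrete, and $x$ always denotes a value with positive probability. No constant below depends on the number of such values.

Events occur at times $T_1<T_2<\cdots$ until death at time $D$, with $T_r=\infty$ if there are fewer than $r$ events. Event $r$ has a cause $L_r\in\{P,E\}$, for population or excess, and $N_E(t)$ counts the excess events in $[0,t]$. Follow-up ends at $O=\min(D,C,1)$, where $C$ is a censoring time. We observe $X$, $O$, whether follow-up ended by death, and the event times up to $O$. The causes are never observed.

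Let $H_t$ be the times and causes of the events strictly before $t$. Among the living, population events, excess events and death have intensities $\lambda_P,\lambda_E,\lambda_D$, which are measurable functions of $(t,H_t,X,Z)$. The table supplies a known measurable rate $\rho(t;X)$. Our model is

$$
\lambda_P=\rho(t;X)\,a_P(t,H_t,X,Z),\qquad \lambda_E=a_E(t,H_t,X,Z),\qquad \lambda_D=a_D(t,H_t,X,Z), \tag{1}
$$

where $a_P,a_E,a_D$ are unknown. Write $V(\cdot)$ for total variation. For constants $K\ge2$ and $\gamma\in[0,1]$ we assume the following.

1. The table satisfies $1/K\le\rho\le K$.
2. The functions $a_P,a_E,a_D$ take values in $[0,K]$. With all other arguments fixed, each has variation at most $K$ in each past event time, and $a_P$ and $a_E$ have variation at most $K$ in $t$.
3. Each equation in (1) holds up to an absolute error of at most $\gamma$.
4. The time $C$ is a function of $(X,Z)$ and is independent of $(N_E,D)$. The function $G(t)=\mathbb P(C\ge t)$ satisfies $G(1)\ge1/K$.

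Condition 2 is the substantive one. It says that rapid fluctuations of the table are shared by the patient's background events but not by the excess events. The tolerance $\gamma$ allows for small violations of this, and for errors in the table. Condition 4 covers independent random censoring, since $C$ can be included in $Z$.

The estimands are

$$
\mu_k(t)=\mathbb E\binom{N_E(t)}{k},\qquad F_j(t)=\mathbb P(N_E(t)\ge j),\qquad j,k\ge1 .
$$

Thus $\mu_1$ is the mean excess and $F_1$ is the proportion of patients with any excess event. The model of Hedberg et al. (2026), with a non-negative excess rate, has $a_P\equiv1$ and no dependence on $H_t$. Under (1), subtraction of population rates targets $\mu_1(t)+\mathbb E\int_0^{t\wedge D}\rho\,(a_P-1)\,du$ instead of $\mu_1(t)$.

Censoring is handled through the identity

$$
\mathbb E f(N_E(t))=\mathbb E\int_0^{t\wedge C}\frac{df(N_E(u))}{G(u)}, \tag{2}
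$$

which follows from condition 4 for non-decreasing $f$ with $f(0)=0$.

The estimator replaces the unknown causes by signed weights. Fix $x$ and an interval $J$. Split $J$ into sets $J^+$ and $J^-$ of equal measure, containing the higher and the lower values of $\rho(\cdot;x)$. Let $m^+$ and $m^-$ be the averages of $\rho$ over these sets, and call $m^+-m^-$ the *contrast* of $J$. If it is positive, put

$$
w=\frac{2m^+}{m^+-m^-}\ \text{ on }J^-,\qquad w=\frac{-2m^-}{m^+-m^-}\ \text{ on }J^+ .
$$

This is the grouping device of Wald (1940), and it gives

$$
\int_J(w-1)\,dt=0,\qquad \int_Jw\rho\,dt=0. \tag{3}
$$

A pair $(h,\sigma)\in(0,1]^2$ is *admissible* if, for every $x$, $[0,1]$ has a finite partition into intervals of length at most $h$ and contrast at least $\sigma$. Such partitions define a weight $w(t;x)$ on all of $[0,1]$. We also declare the *trivial pair* $(1,1)$ admissible, with weight $w\equiv1/2$. Write $w^E=w$ and $w^P=1-w$.

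For $\epsilon\in(0,1]$, define two moduli of the table:

$$
\phi(\epsilon)=\min\Big\{1,\ \inf_{(h,\sigma)\text{ admissible}}\frac{\epsilon+h}{\sigma}\Big\},
$$

$$
\psi(\epsilon)=\max\Big\{\theta\in[0,1]:\ \text{for every }x\text{ some }g\text{ has }V(g)\le1\text{ and }\sup_t|\theta\rho(t;x)-g(t)|\le K\epsilon\Big\}.
$$

The maximum exists by Helly's selection theorem. Both moduli are non-decreasing and lie in $[\epsilon,1]$. The first measures how much the weights amplify an error of size $\epsilon$. The second measures how much of the population rate can be passed off as excess. Define their iterates by

$$
\phi_0=\psi_0=\epsilon_n:=\max(n^{-1/2},\gamma),\qquad \phi_k=\phi(\phi_{k-1}),\qquad \psi_k=\psi(\psi_{k-1}).
$$

For each $j\ge1$, choose an admissible pair with

$$
(\phi_{j-1}+h_j)/\sigma_j\le2\phi_j, \tag{4}
$$

and let $w_j$ be its weight. Successive events will thus be weighted at different time scales. Let $\hat G$ be the larger of $1/K$ and the left-continuous product limit estimator of $G$. We propose

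$$
\hat\mu_k(t)=\frac1n\sum_{i=1}^n\ \sum_{s_1<\dots<s_k}\frac{1(T_{is_k}\le t\wedge C_i)}{\hat G(T_{is_k})}\prod_{j=1}^kw_j^E(T_{is_j};X_i), \tag{5}
$$

$$
\hat F_j(t)=\frac1n\sum_{i=1}^n\ \sum_{r\ge j}\frac{1(T_{ir}\le t\wedge C_i)}{\hat G(T_{ir})}\sum_b\prod_{l=1}^rw_l^{b_l}(T_{il};X_i). \tag{6}
$$

In (6), $b$ runs over the sequences in $\{P,E\}^r$ whose $j$th letter $E$ is in position $r$.

The first theorem says that either the whole law of the causes is identified or not even the mean is.

**Theorem 1.** *Fix a table satisfying condition 1. Consider all models that satisfy conditions 2–4 with $\gamma=0$ and some finite $K$. The following are equivalent.*

*(a) The law of the data determines $\mu_1(1)$.*

*(b) The law of the data determines the joint law of $X$, $O$ and the times and causes of all events up to $O$, as well as every $\mu_k$ and $F_j$.*

*(c) There is no $x$ and no interval of positive length on which $\rho(\cdot;x)$ agrees almost everywhere with a function of bounded variation.*

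A published table has finitely many entries, so (c) is an idealisation. The next two theorems hold for every table and every sample size.

**Theorem 2.** *Assume conditions 1–4. There is a constant $M$, depending only on $K$, such that for all $n,k\ge1$,*

$$
\mathbb E\sup_t|\hat\mu_k(t)-\mu_k(t)|\le\frac{M^k\phi_k}{\sqrt{k!}},\qquad 
\mathbb E\sum_{j\ge1}\sup_t|\hat F_j(t)-F_j(t)|\le\sum_{r\ge1}\frac{M^r\phi_r}{\sqrt{r!}} .
$$

The third theorem shows that no method avoids the iteration. Fix the table, the distribution of $X$, $K$ and $\gamma$. Let $R_n(\mu_k)$ be the infimum, over all estimators of $\mu_k(1)$, of the largest mean absolute error over models satisfying conditions 2–4. Define $R_n(F_1)$ in the same way for $F_1(1)$.

**Theorem 3.** *Assume condition 1. There is a constant $M$, depending only on $K$, such that for all $n,k\ge1$,*

$$
\min\{R_n(\mu_k),R_n(F_1)\}\ge\frac{\psi_k}{(Mk^2)^k}.
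$$

*In particular, if $\phi\le A\psi$ for some $A\ge1$, then*

$$
R_n(\mu_k)\asymp\underbrace{\phi\circ\dots\circ\phi}_{k}\,(\epsilon_n),
$$

*with constants depending only on $K$, $A$ and $k$, and (5) attains this rate.*

The bound on $R_n(F_1)$ holds for every $k$. The proportion of affected patients therefore inherits the difficulty of moments of all orders.

## 3 Application to two classes of rate tables

First consider a table of finite resolution, for example a daily table, whose fluctuations have size $\sigma$ and time scale $\delta$. Precisely, suppose that $(\delta,\sigma)$ is admissible and that, for some $A\ge1$ and every $x$,

$$
\rho=\bar\rho+e,\qquad V(\bar\rho)\le A,\qquad |e|\le A\sigma,\qquad V(e)\le A\sigma/\delta .
$$

Taking $g=\theta\bar\rho$ or $g=\theta\rho$ in the definition of $\psi$ gives

$$
\phi(\epsilon)\le\min\{1,(\epsilon+\delta)/\sigma\}\le4A\psi(\epsilon).
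$$

Iterating these inequalities in theorems 2 and 3, we obtain

$$
R_n(\mu_k)\asymp\min\Big\{1,\ \frac{n^{-1/2}+\gamma+\delta}{\sigma^k}\Big\}, \tag{7}
$$

uniformly in $n,\gamma,\delta$ and $\sigma$. For fixed $\sigma$, the series in theorem 2 is of order $n^{-1/2}+\gamma+\delta$. Hence, if $\gamma+\delta=O(n^{-1/2})$, the entire distribution of the excess count is estimated at the rate that would be available if the causes had been recorded.

Next consider fluctuations at all time scales. For $0<\alpha<1$, call a table *$\alpha$-rough* if there is $A\ge1$ such that, for every $x$ and every interval $J$, the contrast is at least $|J|^\alpha/A$ and the oscillation is at most $A|J|^\alpha$. Weierstrass functions of calendar time are the standard examples.

**Theorem 4.** *Let the table be $\alpha$-rough and satisfy condition 1, and let $\gamma=0$. As $n\to\infty$ the following hold.*

*(i) For every fixed $k$, $R_n(\mu_k)\asymp n^{-(1-\alpha)^k/2}$.*

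*(ii) For the proportion of affected patients,*

$$
\log\frac1{R_n(F_1)}\sim\frac{\log\log n\cdot\log\log\log n}{\log\{1/(1-\alpha)\}} .
$$

*(iii) In the submodel where the intensities depend on $(t,X,Z)$ but not on $H_t$, the minimax risks for $F_1(1)$ and for each $\mu_k(1)$ are all $n^{-(1-\alpha)/2+o(1)}$.*

*The upper bounds for $F_1(1)$ also hold for the sum of the errors over all $F_j(1)$.*

Under arbitrary frailty alone, the whole distribution therefore has the same exponent as the mean. The iteration in (i) is the price of allowing events to influence later events.

## 4 Discussion

We have characterised the tables from which the causes of recurrent events can be recovered without comparability or controls, and found the minimax rates for tables of homogeneous roughness. The results also apply to relative survival with known potential censoring times. If the first event represents death and all intensities vanish afterwards, then $\mu_1$ is the crude probability of death from the disease. Its estimation then needs no parametric form for the excess hazard or the frailty, and the two may be dependent.

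Comparability has been exchanged for another assumption, which must be judged in each application. A population event is here one whose rate follows the fluctuations of the table. If treatment multiplies the risk of admission for influenza, the additional admissions belong to $a_P$ and are not counted as excess. A weekday pattern in the excess admissions violates condition 2 unless it is small enough to be absorbed in $\gamma$. The estimands describe the world in which both causes operate, and are not net quantities.

The requirements on the data are substantial. By (7), a table with $\delta$ at least of the order of $\sigma$ cannot correct for non-comparability in this model, however large the cohort. Slowly changing annual tables are of this kind. For tables whose roughness varies strongly with $t$ or $x$, theorems 2 and 3 remain valid but need not match. We have not studied limit distributions, adaptation to an unknown $\gamma$, or numerical performance.

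## A Appendix

### A.1 Notation and two lemmas

The letter $M$ denotes a constant that depends only on $K$ and may increase from line to line. For a function $f$ of one or several time variables, let $\|f\|$ be $\sup|f|$ plus the supremum of its variation along lines parallel to a coordinate axis. Then $\|fg\|\le\|f\|\,\|g\|$.

Put $\rho^P=\rho$ and $\rho^E=1$. For $c\in\{P,E\}^r$ and $\mathbf t=(t_1,\dots,t_r)$, put $\rho^c(\mathbf t)=\prod_l\rho^{c_l}(t_l)$. Let $\Delta_r=\{0<t_1<\dots<t_r\le1\}$, which has volume $1/r!$, and set $t_0=0$.

**Lemma 1.** *Let $w$ be the weight of an admissible pair $(h,\sigma)$. For $b,c\in\{P,E\}$ we have $|w^b|\le M/\sigma$ and*

$$
\Big|\int_0^1\{w^b-1(b=c)\}\rho^cf\,dt\Big|\le M\frac h\sigma\|f\| .
$$

*Proof.* The first bound, and the second for the trivial pair, are immediate. Otherwise (3) shows that $\{w^b-1(b=c)\}\rho^c$ integrates to zero over each interval $J$ of the partition. The contribution of $J$ is therefore at most $Mh/\sigma$ times the oscillation of $f$ on $J$. These oscillations sum to at most $V(f)$. ∎

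**Lemma 2.** *Given $(X,Z)$, the times and causes of the first $r$ events have a sub-probability density $p_c(\mathbf t)$ on $\Delta_r\times\{P,E\}^r$ with*

$$
p_c\le M^r,\qquad |p_c-\rho^cf_c|\le M^r\gamma .
$$

*Here $f_c$ vanishes outside $\Delta_r$ and satisfies $\|f_c\|\le M^r$ on $[0,1]^r$. In particular, $\mathbb P(T_r\le1)\le M^r/r!$.*

*Proof.* The likelihood formula for marked point processes (Andersen et al., 1993, section II.7) gives

$$
p_c(\mathbf t)=\prod_{l=1}^r\lambda_{c_l}(t_l,H_{t_l})\ \exp\Big\{-\int_0^{t_r}(\lambda_P+\lambda_E+\lambda_D)(u,H_u)\,du\Big\}.
$$

On $\Delta_r$ put

$$
f_c=e^{-I}\prod_{l=1}^ra_{c_l}(t_l,H_{t_l}),\qquad I=\int_0^11(u\le t_r)(\rho a_P+a_E+a_D)(u,H_u)\,du .
$$

The two bounds on $p_c$ follow from conditions 1–3.

Fix $u$ and all event times except $t_l$. The integrand of $I$ has variation at most $2K^2$ on $\{t_l<u\}$, is constant on $\{t_l\ge u\}$, and has a jump of at most $2K^2$ between these sets. Hence $\|e^{-I}\|\le M$. Each remaining factor has norm at most $2K$. Extension by zero adds at most $2\sup f_c$ to a variation. ∎

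### A.2 Proof of theorem 1

Clearly (b) implies (a).

Suppose (c) fails, so that $\rho(\cdot;x)=g$ almost everywhere on an interval $J$, where $g$ has bounded variation and may be taken non-negative. Consider two models with no death or censoring, and no events when $X\ne x$. When $X=x$, let $(a_P,a_E)$ be $(1_J,0)$ in the first model and $(0,g1_J)$ in the second. The data have the same law in both, but $\mu_1(1)$ is zero in the first and positive in the second. Thus (a) implies (c).

Now assume (c). Fix $x$, $s<1$ and $r\ge1$. On the event that $X=x$, $O>s$ and exactly $r$ events occur in $[0,s]$, their times and causes have density $\rho^c\bar f_c$, where

$$
\bar f_c(\mathbf t)=1(t_r\le s)\,\mathbb E\Big[1(X=x,C>s)\,f_c(\mathbf t)\exp\Big\{-\int_{t_r}^s(\rho a_P+a_E+a_D)(u,H_u)\,du\Big\}\Big].
$$

The expectation is over $(X,Z)$, with the history fixed by $(\mathbf t,c)$. The argument of lemma 2 gives $\|\bar f_c\|<\infty$.

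The data determine $\sum_c\rho^c\bar f_c$. If two models give the same law of the data, the differences $d_c$ between their functions $\bar f_c$ therefore satisfy $\sum_c\rho^cd_c=0$ almost everywhere on $[0,1]^r$. For almost every $(t_2,\dots,t_r)$ this reads

$$
\rho(t_1)A_P(t_1)+A_E(t_1)=0\quad\text{for almost every }t_1,
$$

where

$$
A_b=\sum_{c:\,c_1=b}d_c\prod_{l\ge2}\rho^{c_l}(t_l)
$$

has bounded variation in $t_1$. If $A_P$ were non-zero at one of its continuity points, it would be bounded away from zero on an interval. There $-A_E/A_P$ would have bounded variation and equal $\rho$ almost everywhere, contrary to (c). Hence $A_P=A_E=0$ almost everywhere. Applying the same argument to these two identities in the variable $t_2$, and so on, gives $d_c=0$ almost everywhere for all $c$.

The case $r=0$ involves no causes. The two models thus agree on all events $\{X=x,O>s\}\cap B$, where $s<1$ and $B$ is determined by the times and causes up to $s$. These events form a $\pi$-system. Since almost surely no recurrent event occurs exactly at $O$, they determine the joint law in (b).

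Finally, $G$ is identified on $[0,1]$, because $C$ and $D$ are independent and $\mathbb P(D>1)>0$. Equation (2) then identifies $\mu_k$ and $F_j$. ∎

The bounds used here are polynomial in the constant of condition 2. The theorem therefore remains true if that constant is replaced by a function of $(X,Z)$ with finite moments of all orders. This covers gamma and log-normal frailties.

### A.3 Proof of theorem 2

We first allow any sequence of admissible pairs. Put $\Sigma_k=\prod_{j\le k}\sigma_j^{-1}$, $B_0=\epsilon_n$ and $B_k=(B_{k-1}+h_k)/\sigma_k$, so that

$$
B_k=\epsilon_n\Sigma_k+\sum_{j=1}^kh_j\prod_{l=j}^k\sigma_l^{-1}. \tag{8}
$$

Fix $s_1<\dots<s_k=r$ and $b\in\{P,E\}^k$. Let $W=\prod_jw_j^{b_j}(T_{s_j};X)$ if $T_r\le1$, and $W=0$ otherwise. Define

$$
\hat\nu(t)=\frac1n\sum_{i=1}^n\frac{1(T_{ir}\le t\wedge C_i)}{\hat G(T_{ir})}W_i,\qquad 
\nu(t)=\mathbb E\Big[\frac{1(T_r\le t\wedge C)}{G(T_r)}\prod_j1(L_{s_j}=b_j)\Big].
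$$

We claim that

$$
\mathbb E\sup_t|\hat\nu(t)-\nu(t)|\le M^r\Big(\frac{B_k}{r!}+\frac{\Sigma_k}{\sqrt{n\,r!}}\Big). \tag{9}
$$

Let $\tilde\nu$ be $\hat\nu$ with $G$ in place of $\hat G$. Lemmas 1 and 2 give $(\mathbb EW^2)^{1/2}\le M^r\Sigma_k/\sqrt{r!}$.

*Estimation of $G$.* Bitouzé et al. (1999) prove that, under independent right censoring, the product limit estimator $\hat S$ of a survival function $S$ satisfies

$$
\mathbb P\Big(\sqrt n\sup_t\bar S(t)|\hat S(t)-S(t)|>y\Big)\le2.5\,e^{-2y^2+M_0y},\qquad y>0 .
$$

Here $\bar S$ is the survival function of the censoring variable and $M_0$ is an absolute constant. Apply this to $C$ censored by $D$. As $\mathbb P(D>1)\ge e^{-K-1}$, we get $\mathbb E\sup_{t\le1}|\hat G-G|^2\le M/n$. Since $|1/\hat G-1/G|\le K^2|\hat G-G|$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\sup_t|\hat\nu-\tilde\nu|\le M(\mathbb EW^2/n)^{1/2}.
$$

*Random error.* Symmetrise with independent random signs, condition on the sample, and sort the individuals by $T_{ir}$. The supremum over $t$ is then at most the maximum of the absolute partial sums of independent centred terms. Doob's inequality gives

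$$
\mathbb E\sup_t|\tilde\nu-\mathbb E\tilde\nu|\le M(\mathbb EW^2/n)^{1/2}.
$$

*Bias.* Condition on $(X,Z)$, which fixes $C$. The function $\chi(u)=1(u\le t\wedge C)/G(u)$ has $\|\chi\|\le3K$. The conditional bias is

$$
\sum_c\int_{\Delta_r}\chi(t_r)\Big\{\prod_jw_j^{b_j}(t_{s_j})-\prod_j1(c_{s_j}=b_j)\Big\}p_c(\mathbf t)\,d\mathbf t .
$$

Replacing $p_c$ by $\rho^cf_c$ changes this by at most $M^r\gamma\Sigma_k/r!$. The expression in braces equals

$$
\sum_{j=1}^k\ \prod_{l<j}1(c_{s_l}=b_l)\cdot\big\{w_j^{b_j}(t_{s_j})-1(c_{s_j}=b_j)\big\}\cdot\prod_{l>j}w_l^{b_l}(t_{s_l}).
$$

In term $j$, integrate first over $t_{s_j}$ and apply lemma 1 to $\chi f_c$. The other weights, and the other factors of $\rho^c$, do not involve this variable. The remaining variables range over a simplex of volume $1/(r-1)!$. Term $j$ thus contributes at most $M^rh_j\prod_{l=j}^k\sigma_l^{-1}/r!$. By (8), the bias is at most $M^rB_k/r!$, uniformly in $t$. This proves (9).

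The estimator (5) is a sum of terms $\hat\nu$, at most $2^r$ for each $r\ge k$. The estimators (6), for all $j$ together, contain at most $2^r$ terms for each $r$, all with $k=r$. By (2), the corresponding sums of the terms $\nu$ are $\mu_k$ and $F_j$. Hence

$$
\mathbb E\sup_t|\hat\mu_k-\mu_k|\le\sum_{r\ge k}M^r\Big(\frac{B_k}{r!}+\frac{\Sigma_k}{\sqrt{n\,r!}}\Big),
$$

$$
\mathbb E\sum_j\sup_t|\hat F_j-F_j|\le\sum_{r\ge1}M^r\Big(\frac{B_r}{r!}+\frac{\Sigma_r}{\sqrt{n\,r!}}\Big). \tag{10}
$$

Under (4), induction gives $B_k\le2^k\phi_k$, and (8) gives $\Sigma_k/\sqrt n\le B_k$. Both assertions follow, using $r!\ge k!\,(r-k)!$ for the first. ∎

### A.4 Proof of theorem 3

We state the construction in a form that also serves theorem 4.

**Lemma 3.** *Let $k\ge1$. Suppose that for every $x$ there are functions $\rho\le g_1\le\dots\le g_k\le K$ with $g_j-\rho\le e_j$ and $V(g_j)\le v_j$. Suppose that $\Theta\in(0,1]$ satisfies*

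$$
\Theta\prod_{m=1}^k(ke_m)\le\epsilon_n,\qquad \Theta\,v_j\prod_{m=j+1}^k(ke_m)\le1\quad(1\le j\le k). \tag{11}
$$

*Then $R_n(\mu_k)$ and $R_n(F_1)$ are both at least $\Theta/(M^kk!)$.*

*Proof.* The construction is made separately for each $x$.

*Step 1: a perturbation that nearly vanishes when the causes are hidden.* For $\mathbf t\in[0,1]^k$, form the union over all permutations $\pi$ of $\{1,\dots,k\}$,

$$
\mathcal U(\mathbf t)=\bigcup_\pi\ \prod_{i=1}^k\big(-\infty,\ g_{\pi(i)}(t_i)\big].
$$

For constant $g_j$, such regions occur in the theory of parking functions (Stanley & Pitman, 2002). For $-1\le y_i\le\rho(t_i)$, put

$$
Q(\mathbf y;\mathbf t)=\Theta\operatorname{vol}\{\mathbf u\in\mathcal U(\mathbf t):u_i\ge y_i\text{ for all }i\}.
$$

Membership of $\mathcal U(\mathbf t)$ does not depend on $u_i$ as long as $u_i\le\rho(t_i)$. Thus $Q$ is affine in each $y_i$, and we may write

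$$
Q(\mathbf y;\mathbf t)=\sum_{c\in\{P,E\}^k}q_c(\mathbf t)\prod_{i:\,c_i=P}y_i .
$$

Let $Q^*=\sum_c\rho^cq_c$ be its value at $y_i=\rho(t_i)$. We claim that

$$
0\le Q^*\le\epsilon_n,\qquad q_{E\cdots E}-Q^*\ge\Theta K^{-k},\qquad q_{P\cdots PE}=(-1)^{k-1}\Theta g_k(t_k),\qquad \|q_c\|\le M^k. \tag{12}
$$

For the first claim, the region defining $Q^*$ is a union of $k!$ boxes, each of volume at most $\prod_me_m$, and (11) applies.

For the second, $q_{E\cdots E}=Q(\mathbf 0;\mathbf t)$. The region defining it contains both the region defining $Q^*$ and the disjoint box $\prod_i[0,\rho(t_i))$.

For the third, differentiate $Q$ once in each of $y_1,\dots,y_{k-1}$ and set $y_k=0$. The result is $(-1)^{k-1}\Theta$ times the length of $\{u_k\ge0:(y_1,\dots,y_{k-1},u_k)\in\mathcal U(\mathbf t)\}$. This length is $g_k(t_k)$.

For the fourth, each $q_c$ is a signed sum of at most $2^k$ values of $Q$ at points $\mathbf y\in\{-1,0\}^k$. Fix such a point, and note that $Q\le(K+1)^k$. Let $\mathbf t$ and $\mathbf t'$ differ only in coordinate $l$, and let $\mathbf u\ge\mathbf y$ belong to $\mathcal U(\mathbf t')\setminus\mathcal U(\mathbf t)$. Among the permutations whose box at $\mathbf t'$ contains $\mathbf u$, choose one with $j=\pi(l)$ as large as possible. Then

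$$
g_j(t_l)<u_l\le g_j(t_l').
$$

Moreover, every $i$ with $\pi(i)>j$ satisfies $\rho(t_i)<u_i\le g_{\pi(i)}(t_i)$. Indeed, if $u_i\le\rho(t_i)$, exchanging $\pi(i)$ and $\pi(l)$ would keep $\mathbf u$ in the box and increase $\pi(l)$.

Given $j$, there are at most $k^{k-j}$ choices of $\pi^{-1}(j+1),\dots,\pi^{-1}(k)$. The other $j-1$ coordinates lie in $[-1,K]$. The same argument applies with $\mathbf t$ and $\mathbf t'$ exchanged, so

$$
|Q(\mathbf y;\mathbf t')-Q(\mathbf y;\mathbf t)|\le\Theta(K+1)^k\sum_{j=1}^k|g_j(t_l')-g_j(t_l)|\prod_{m=j+1}^k(ke_m).
$$

By (11), the variation in $t_l$ is at most $k(K+1)^k$. This completes the proof of (12).

*Step 2: two models.* Let $\eta=M_1^{-k}$, where $M_1$ is sufficiently large in terms of $K$, and put $\xi_c=\eta q_c$. If $\gamma>n^{-1/2}$, modify this by subtracting $\eta Q^*$ from $\xi_{E\cdots E}$.

Neither model has frailty, death or censoring, and in both all intensities vanish after the $k$th event. In model 0, $\lambda_P=\rho$ and $\lambda_E=1$ until then. Write $S(s,t)=\exp\{-\int_s^t(1+\rho)\}$, which is at least $e^{-1-K}$.

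Model 1 has the same law for the first $k-1$ events. Given these, the time and cause of the $k$th event have the sub-probability density

$$
S(t_{k-1},t_k)\,\rho^{c_k}(t_k)\{1+\xi_c(\mathbf t)\}.
$$

This density corresponds to the intensities

$$
\lambda_{c_k}=\rho^{c_k}(t_k)\,\frac{1+\xi_c(\mathbf t)}{1-I},\qquad 
I=\int_{t_{k-1}}^{t_k}\frac{\sum_{b\in\{P,E\}}\rho^b(u)\,\xi_{c_1\cdots c_{k-1}b}(t_1,\dots,t_{k-1},u)}{S(u,t_k)}\,du,
$$

because the conditional probability of no $k$th event by time $t_k$ is $S(t_{k-1},t_k)(1-I)$.

Before the modification, $\|\xi_c\|\le\eta M^k$. The function $I$ is bounded by $\eta M^k$ and is Lipschitz in $t_k$ with constant $\eta M^k$. Integrating the variations of $\xi_c$ shows that its variation in each earlier time is also at most $\eta M^k$. For large $M_1$, the ratio $(1+\xi_c)/(1-I)$ therefore lies in $[0,2]$ and has variation at most 2 in each coordinate. Taking this ratio as $a_{c_k}$ verifies condition 2.

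The modification, when it is made, leaves the intensities positive and changes them by at most $M\eta\epsilon_n\le\gamma$. So condition 3 also holds.

*Step 3: the data barely distinguish the models.* Records with fewer than $k-1$ events have the same density in both models. Suppose first that $\gamma\le n^{-1/2}$. Summing over causes, the density of a record with $k$ events changes by $\eta S(0,t_k)Q^*(\mathbf t)$. The density of a record with exactly $k-1$ events changes by

$$
-\eta\int_{t_{k-1}}^1S(0,t_k)Q^*(\mathbf t)\,dt_k .
$$

Both densities are at least $e^{-1-K}$ in model 0. By (12), the likelihood ratio for one individual is within $\eta e^{1+K}\epsilon_n\le1/(2\sqrt n)$ of one. The $\chi^2$-divergence between the laws of the sample is then at most $e^{1/4}-1$, so their total variation distance is less than $1/2$.

If $\gamma>n^{-1/2}$, the modification gives $\sum_c\rho^c\xi_c=0$, and the two laws of the data coincide.

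*Step 4: the estimands differ.* In both models, $\mu_k(1)$ is the probability of $k$ events that are all excess. Given $X=x$, it changes by

$$
\int_{\Delta_k}S(0,t_k)\,\xi_{E\cdots E}(\mathbf t)\,d\mathbf t\ \ge\ d:=\frac{\eta\,\Theta\,e^{-1-K}K^{-k}}{k!}.
$$

Decompose $F_1(1)$ according to the position of the first excess event. Only position $k$ is affected, and the change is

$$
\int_{\Delta_k}S(0,t_k)\prod_{i<k}\rho(t_i)\ \xi_{P\cdots PE}(\mathbf t)\,d\mathbf t .
$$

For $k=1$ this is the previous integral. For $k\ge2$, by (12), it has sign $(-1)^{k-1}$ and absolute value at least $d$. The signs do not depend on $x$, so both separations persist after averaging over $X$.

For any estimator, the two mean absolute errors sum to at least $d$ times one minus the total variation distance. One of them is therefore at least $d/4$. ∎

We now prove the theorem. For $1\le j\le k$, the definition of $\psi_j$ provides $f_j$ with $V(f_j)\le1$ and $|\psi_j\rho-f_j|\le K\psi_{j-1}$. Put

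$$
g_j=\min\Big\{K,\ \min_{j\le m\le k}\frac{f_m+K\psi_{m-1}}{\psi_m}\Big\}.
$$

The sequence $\psi_j$ is non-decreasing, and the variation of a minimum is at most the sum of the variations. Hence lemma 3 applies with

$$
e_j=\frac{2K\psi_{j-1}}{\psi_j},\qquad v_j=\frac k{\psi_j},\qquad \Theta=\frac{\psi_k}{(2Kk)^k},
$$

since the products in (11) telescope. This gives the lower bound.

Finally, if $B\ge1$ and $\epsilon\le B\epsilon'$, then $\phi(\epsilon)\le B\phi(\epsilon')$. So $\phi\le A\psi$ implies $\phi_k\le A^k\psi_k$ by induction, and theorem 2 gives the matching upper bound. ∎

### A.5 Proof of theorem 4

Constants may now also depend on $A$ and $\alpha$.

*Part (i).* The partition into $\lceil1/\epsilon\rceil$ equal intervals gives $\phi(\epsilon)\le4A\epsilon^{1-\alpha}$. Hence

$$
\phi_k\le(4A)^{1/\alpha}\,n^{-(1-\alpha)^k/2}\quad\text{for all }k, \tag{13}
$$

and theorem 2 gives the upper bound.

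For the lower bound, let $A'=A^{1/(1-\alpha)}$ and put

$$
\theta_j=(kA')^{-(1-\alpha)/\alpha}\,n^{-(1-\alpha)^j/2},\qquad v_j=\frac1{\theta_j},\qquad g_j(t)=\sup_{s\in[0,1]}\{\rho(s)-v_j|t-s|\}.
$$

These functions increase with $j$, lie between $\rho$ and $K$, and are Lipschitz with constant $v_j$. Also

$$
g_j-\rho\le\sup_{u\ge0}(Au^\alpha-v_ju)\le A'\theta_j^{\alpha/(1-\alpha)}=:e_j .
$$

Since $ke_j=\theta_{j-1}/\theta_j$, condition (11) holds with $\Theta=\theta_k$. Lemma 3 gives, for all $n$ and $k$,

$$
\min\{R_n(\mu_k),R_n(F_1)\}\ge\frac{n^{-(1-\alpha)^k/2}}{M^kk!}. \tag{14}
$$

*Part (ii).* Let $\ell=\log\log n/\log\{1/(1-\alpha)\}$. For $k=\lceil\ell\rceil$, the numerator in (14) is at least $e^{-1/2}$. Thus $\log\{1/R_n(F_1)\}\le(1+o(1))\,\ell\log\ell$.

Conversely, fix $\zeta\in(0,1)$ and let $k=\lfloor(1-\zeta)\ell\rfloor$. Use (6) with the pairs (4) for $j\le k$ and the trivial pair for $j>k$. Then, for every $r$,

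$$
\Sigma_r/\sqrt n\le2^k\phi_k,\qquad B_r\le2^k\phi_k+\max(r-k,0).
$$

By (10), the total error is at most $M2^k\phi_k+M^k/k!$. By (13), $\phi_k\le M\exp\{-(\log n)^\zeta/2\}$, so the first term is negligible compared with the second. Hence $\log\{1/R_n(F_1)\}\ge(1-\zeta-o(1))\,\ell\log\ell$. Since $\zeta$ is arbitrary and $\log\ell\sim\log\log\log n$, part (ii) follows.

*Part (iii).* The upper bound uses the sparse tensor product of Smolyak (1963). Fix $0<\zeta<1-\alpha$, on which constants may now depend. Condition on $(X,Z,D)$ and put $s=D\wedge1$. The events then form a Poisson process on $[0,s]$ with intensity $\lambda=\rho a_P+a_E$, and $N_E(1)$ is Poisson with mean $\Lambda=\int_0^sa_E$.

Let $\omega_m$ be the weight for the partition into $2^m$ equal intervals. Put $d_0=\omega_0$ and $d_m=\omega_m-\omega_{m-1}$ for $m\ge1$. Lemma 1 gives $|d_m|\le M2^{m\alpha}$ and

$$
\Big|\int_0^s\omega_m\lambda\,dt-\Lambda\Big|\le M2^{-m(1-\alpha)}.
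$$

So the numbers $\beta_m=\int_0^sd_m\lambda\,dt$ sum to $\Lambda$ and satisfy $|\beta_m|\le M2^{-m(1-\alpha)}$.

Let $m_*=\lceil\log_2\sqrt n\rceil$ and define

$$
U_k=\sum_{r_1<\dots<r_k}\ \sum_{m_1+\dots+m_k\le m_*}\ \prod_{l=1}^kd_{m_l}(T_{r_l}),
$$

where the first sum is over events in $[0,s]$. By the factorial moment formula for Poisson processes, the conditional mean of $U_k$ is $\sum_{m_1+\dots+m_k\le m_*}\prod_l\beta_{m_l}/k!$.

The sum of $2^{-\zeta(m_1+\dots+m_k)}$ over all non-negative indices is at most $M^k$. It follows that the conditional mean differs from $\Lambda^k/k!$ by at most $M^k2^{-m_*(1-\alpha-\zeta)}/k!$. It also follows that

$$
|U_k|\le M^k2^{m_*(\alpha+\zeta)}\binom Nk,
$$

where the total count $N$ is conditionally Poisson with bounded mean. Moreover $\mathbb E\binom Nk^2\le\mathbb E\big[2^N\binom Nk\big]\le M^k/k!$.

Let $\tilde\mu_k$ be the sample average of the observable quantity $U_k1(C\ge s)/\hat G(s)$. By condition 4,

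$$
\mathbb E\Big[\frac{1(C\ge s)}{G(s)}\frac{\Lambda^k}{k!}\Big]=\mathbb E\Big[\frac{1(C\ge s)}{G(s)}\binom{N_E(1)}k\Big]=\mu_k(1).
$$

Combining the bias and second moment bounds, and treating $\hat G$ as in section A.3, we obtain

$$
\mathbb E|\tilde\mu_k-\mu_k(1)|\le\frac{M^k}{\sqrt{k!}}\,n^{-(1-\alpha-\zeta)/2}.
$$

Substitute these estimators into the absolutely convergent inclusion–exclusion formula

$$
F_j(1)=\sum_{k\ge j}(-1)^{k-j}\binom{k-1}{j-1}\mu_k(1).
$$

The error summed over $j$ is at most $\sum_k2^k\,\mathbb E|\tilde\mu_k-\mu_k(1)|\le Mn^{-(1-\alpha-\zeta)/2}$. As $\zeta$ is arbitrary, the upper bounds follow.

For the lower bounds, take $g_1$ and $\theta_1$ from part (i) with $k=1$. Compare the two Poisson models, without death or censoring, given by

$$
(a_P,a_E)=(1,1)\qquad\text{and}\qquad(a_P,a_E)=(1-\eta\theta_1,\ 1+\eta\theta_1g_1),
$$

where $\eta=1/(2K)$. Both satisfy conditions 2–4. Their total intensities are at least one and differ by at most $\eta\theta_1e_1\le\eta n^{-1/2}$. The Kullback–Leibler divergence between the laws of the sample is therefore at most $\eta^2$, and their total variation distance is less than $1/2$.

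The value of $\Lambda$ is 1 in the first model and lies in $[1+\eta\theta_1/K,\,2]$ in the second. Hence $\mu_k(1)=\mathbb E\Lambda^k/k!$, for each fixed $k$, and $F_1(1)=1-\mathbb Ee^{-\Lambda}$ each differ between the models by at least a constant multiple of $\theta_1\asymp n^{-(1-\alpha)/2}$. The two-point argument at the end of lemma 3 completes the proof. ∎
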